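# A short proof of the soap film interpolation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soap film smoothers rest on a theorem of Wood, Bravington and Hedley, which describes the interpolant of least integrated squared Laplacian by a Poisson equation and a Laplace equation. We give a short proof for plane regions bounded by finitely many disjoint simple closed curves, working with functions that are continuous up to the boundary and have a square integrable weak Laplacian. The proof truncates a Green's function at two heights and then makes one least squares projection. Its main features are (i) that it involves no grid, boundary integral or normal derivative; (ii) that the curves need not be smooth; (iii) that existence, uniqueness and the differential equations all follow from the same projection; (iv) that the boundary condition on the Laplacian is shown to hold even when it is not imposed.

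**Keywords:** Green's function, Laplacian penalty, orthogonal projection, soap film smoother, spline.

## 1 Introduction

Our subject is the smoothest surface over a plane region $\Omega$ that takes given values on the boundary and at finitely many interior points. Writing $\Delta=\partial^2/\partial x^2+\partial^2/\partial y^2$, roughness is measured by

$$J_\Omega(f)=\int_\Omega(\Delta f)^2\,dx\,dy .$$

Theorem 1 of Wood, Bravington and Hedley (2008), henceforth WBH, characterizes this surface as the interpolant whose Laplacian is harmonic away from the data and zero on the boundary. Their basis and penalty for smoothing around peninsulas and islands are derived from this result.

In looking for a simpler proof we keep three requirements in view.

1. The minimizer should be shown to exist, to be unique, and to be the only interpolant of finite penalty solving the differential equations.
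2. Islands, corners and rough coastlines should need no separate treatment.
3. Only elementary integration theory and textbook facts about Laplace's equation should be assumed.

The second requirement is the awkward one. The natural way to compare two interpolants is to integrate by parts, but this produces normal derivatives on the boundary. The theorem makes no assumption about such derivatives, and a closed curve need not have a normal anywhere.

WBH offer two arguments. Their main proof takes the limit of a finite difference problem on an enclosing rectangle. Their remark 5 outlines an integration by parts, and is the simplest earlier argument that we know. A third route is the Hilbert space theory of splines (de Boor and Lynch, 1966; Kimeldorf and Wahba, 1971; Fasshauer and Ye, 2013; Unser, 2026). Related minimum Laplacian problems are studied by Kounchev (1998), with data on interior surfaces, and by Novikov (2011), with point data in a ball.

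We borrow two ideas. Orthogonality as the source of a spline's minimum property goes back at least to Holladay (1957), and underlies both the Hilbert space theory and WBH's remark 5. Truncating a Green's function, so as to spread its point mass over a contour, is the device behind Demailly's (1987) Lelong–Jensen formula (see also Poletsky, 2011, section 7). The identity that we obtain from it is Green's classical representation formula, which we prove in full. Our contribution is to arrange these ideas so that no boundary terms arise and no interpolation equations have to be solved.

Section 2 gives the physical picture and section 3 the proof. Section 4 recovers the smoother's basis and penalty, and compares the proof with the alternatives.

## 2 The motivating physical picture

Imagine a film attached to a flat wire along the boundary of $\Omega$, and pushed upwards by a unit force at a single point $p$. In the linear approximation its height is the Green's function $G_p$, which has a logarithmic spike at $p$. Now flatten the top of the spike at height $s$. To hold this new shape, the force must be spread around the contour $G_p=s$. It still points upwards, and its total is unchanged, since the film pulls on the wire exactly as before.

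Each height therefore gives a probability distribution on a contour. High contours close in on $p$, while low contours approach the wire. So if $h$ is continuous and zero on the wire, its average is nearly $h(p)$ on a high contour and nearly zero on a low one. The proof compares these two averages. We round off the edge of each cut, so that the difference between the two flattened films is a smooth function vanishing near the wire. The picture serves only as motivation, and everything needed from it is proved below.

## 3 Theory of soap film interpolation

Integrals are with respect to area over $\Omega$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(\Omega)$. A *test function* is an infinitely differentiable function with compact support in $\Omega$.

WBH do not specify the class over which $J_\Omega$ is minimized. We use the class $\mathcal F$ of all continuous functions $u$ on $\overline\Omega$ with finite penalty, meaning that there is a function $\Delta u\in L^2(\Omega)$ such that

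$$\int\phi\,\Delta u=\int u\,\Delta\phi\quad\text{for every test function }\phi. \tag{1}$$

Remark 1 deals with narrower classes. A function defined only inside $\Omega$ is said to be zero on the boundary if it tends to zero there.

**Theorem 1 (Soap film interpolation).** Let $B$ be the union of finitely many disjoint simple closed curves in the plane, one of which encloses the rest. Let $\Omega$ consist of the points off $B$ that lie inside an odd number of the curves. Take a smooth function $f^*$ on the plane and a set $P=\{p_1,\dots,p_n\}\subset\Omega$, and put $z_k=f^*(p_k)$. Then exactly one $f\in\mathcal F$ minimizes $J_\Omega$ subject to the conditions

1. $f=f^*$ on $B$, and $f(p_k)=z_k$ for all $k$;
2. $\Delta f=0$ on $B$.

This $f$ is the only member of $\mathcal F$ that meets condition 1 and satisfies

$$\Delta f=\rho,\qquad \Delta\rho=0\ \text{ in }\Omega\setminus P,\qquad \rho=0\ \text{ on }B. \tag{2}$$

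It remains the unique minimizer if condition 2 is dropped.

*Proof.* The set $\Omega$ is bounded and open, with boundary $B$. We use four standard facts.

- **(a)** A harmonic function on a connected open set is constant if it attains its maximum or minimum (Evans, 1998, section 2.2.3).
- **(b)** Every continuous function on $B$ has a continuous extension to $\overline\Omega$ that is harmonic in $\Omega$. This holds for any bounded plane domain in which each boundary point belongs to a connected subset of the complement with more than one point (Conway, 1978, section X.4), and so for each of the finitely many components of $\Omega$.
- **(c)** The function $\Phi(q)=-(2\pi)^{-1}\log|q|$ satisfies $\int\Phi(q-p)\Delta\phi(q)\,dq=-\phi(p)$ for every test function $\phi$ (Evans, 1998, section 2.2.1).
- **(d)** A harmonic function on a punctured disc has a locally uniformly convergent polar expansion $a_0+b_0\log r+\sum_{j\ne0}r^j(a_j\cos j\theta+b_j\sin j\theta)$ (Axler et al., 2001, chapters 9 and 10).

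For $p\in\Omega$, let $G_p$ be $\Phi(\cdot-p)$ minus the harmonic extension of its values on $B$. Then $G_p$ is square integrable, harmonic away from $p$ and zero on $B$, and it tends to $+\infty$ at $p$. By (a), it is positive on the component of $\Omega$ containing $p$ and zero on any other.

*Step 1. If $h\in\mathcal F$ is zero on $B$, then*

$$h(p)=-\langle G_p,\Delta h\rangle . \tag{3}$$

Write $G=G_p$. Fix a smooth concave function $\psi$ with $\psi(\tau)=\tau$ for $\tau\le1$ and $\psi$ constant for $\tau\ge2$. For $s>0$ put $w_s=s\,\psi(G/s)$. This function equals $G$ wherever $G\le s$, and $0\le w_s\le\min(G,2s)$. It is constant near $p$, and hence smooth throughout $\Omega$. By the chain rule,

$$m_s:=-\Delta w_s=-s^{-1}\psi''(G/s)\,|\nabla G|^2\ge0,$$

and $m_s$ vanishes outside the compact set $K_s=\{s\le G\le2s\}$.

Any two truncations agree near $B$, so $w_t-w_s$ is a test function. For every $u\in\mathcal F$, definition (1) therefore gives

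$$\int(w_t-w_s)\,\Delta u=\int u\,m_s-\int u\,m_t . \tag{4}$$

Taking $u=1$ shows that $c=\int m_s$ does not depend on $s$.

Now take $u=h$, and let $s\to0$ and $t\to\infty$. The left side of (4) tends to $\langle G,\Delta h\rangle$ by dominated convergence, with dominating function $G|\Delta h|$. The sets $K_s$ eventually miss any given compact subset of $\Omega$, because the nonzero values of $G$ on that subset are bounded away from zero. Since $h$ is zero on $B$, it follows that $\int h\,m_s\to0$. The sets $K_t$ shrink to $p$, so $\int h\,m_t\to c\,h(p)$. Hence $\langle G,\Delta h\rangle=-c\,h(p)$. Choosing for $h$ a test function with $h(p)=1$, we find from (c) that $c=1$.

*Step 2. Let $V$ be the space of square integrable functions that are harmonic in $\Omega\setminus P$ and zero on $B$. Then $V$ is spanned by $G_{p_1},\dots,G_{p_n}$.*

Each $G_{p_k}$ lies in $V$. Conversely, expand $v\in V$ about $p_k$ as in (d). For $j\ge1$, the coefficient of $\cos j\theta$ on the circle of radius $r$ is $a_jr^j+a_{-j}r^{-j}$. By Bessel's inequality its square is integrable against $r\,dr$ near zero. But $r^{1-2j}$ is not integrable there, so $a_{-j}=0$, and likewise $b_{-j}=0$. The only singular term is thus the logarithm. For suitable constants $\gamma_k$, the function $v-\sum_k\gamma_kG_{p_k}$ therefore extends harmonically to all of $\Omega$. It is zero on $B$, so by (a) it vanishes.

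*Step 3. Projection.*

Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the finite dimensional space $V$, and define

$$\rho=\Pi\,\Delta f^*,\qquad f(p)=-\int\Phi(p-q)\rho(q)\,dq+H(p). \tag{5}$$

The integral is continuous in $p$, because $\rho\in L^2(\Omega)$ and $\Phi$ is locally square integrable. By (b) we can choose the harmonic function $H$ so that $f=f^*$ on $B$. By (c) and Fubini's theorem, $f\in\mathcal F$ and $\Delta f=\rho$.

Let $u\in\mathcal F$ equal $f^*$ on $B$. By (3), $u(p_k)-z_k=-\langle G_{p_k},\Delta u-\Delta f^*\rangle$. So, by step 2,

$$u\text{ meets condition 1}\iff\Pi\,\Delta u=\rho . \tag{6}$$

In particular $f$ meets condition 1. Since $\rho\in V$, it also satisfies condition 2 and equations (2). For any $u\in\mathcal F$ meeting condition 1, (6) and Pythagoras' theorem give

$$J_\Omega(u)=J_\Omega(f)+\|\Delta u-\rho\|^2 , \tag{7}$$

so $f$ is a minimizer, with or without condition 2.

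If such a $u$ is also a minimizer, then $\Delta u=\rho$ by (7). If instead it solves equations (2), then $\Delta u\in V$, and $\Delta u=\rho$ by (6). In either case (3), applied to $h=u-f$ at every $p\in\Omega$, gives $u=f$. □

**Remarks.**

1. The theorem includes the classical reading of the problem. The function (5) is smooth away from $P$, because $\rho$ is, so equations (2) hold pointwise there. Also, $\mathcal F$ contains every $u\in C(\overline\Omega)\cap C^2(\Omega\setminus P)$ whose pointwise Laplacian is square integrable. To see this, recall Weyl's (1940) lemma that a locally square integrable function with zero weak Laplacian agrees almost everywhere with a harmonic function. It shows that the continuous function $u+\int\Phi(\cdot-q)\Delta u(q)\,dq$ is harmonic away from $P$, and then (d) shows that it is harmonic in $\Omega$.

   Narrowing the class cannot produce a different minimizer, provided that the subclass is closed under adding test functions $\phi$ supported away from $P$. A minimizer $u$ in such a subclass, subject to conditions 1 and 2, has $\langle\Delta u,\Delta\phi\rangle=0$ for all these $\phi$. Weyl's lemma puts $\Delta u$ in $V$, so $u=f$.

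2. Finiteness of the penalty is needed for equations (2) to determine $f$. On the unit disc, with one datum at the origin, the continuous function $h=x(4\log r+1-r^2)$ vanishes at the origin and on $B$. Its Laplacian, $8x(r^{-2}-1)$, is harmonic away from the origin and zero on $B$. So $f+h$ also interpolates and solves the equations, but its penalty is infinite.

3. The proof uses only that $f^*\in\mathcal F$. It therefore covers arbitrary continuous boundary values and arbitrary $z_k$ at distinct points: take $f^*$ to be the harmonic extension of the boundary values plus a suitable test function.

4. The same projection deals with noisy data. The next result is Lemma 1 of WBH, with existence and uniqueness included.

**Lemma 1 (Soap film smoothing).** Let $\Omega$, $B$, $P$ and $f^*$ be as in Theorem 1, let $z_1,\dots,z_n$ be any real numbers, and let $\lambda>0$. Among the $u\in\mathcal F$ equal to $f^*$ on $B$, exactly one minimizes

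$$\sum_{k=1}^n\{z_k-u(p_k)\}^2+\lambda J_\Omega(u), \tag{8}$$

and it satisfies equations (2).

*Proof.* The map $u\mapsto\sigma=\Delta u$ takes these functions onto $L^2(\Omega)$, by the construction in (5), and is one to one by (3). If $a$ is the harmonic extension of the boundary values, then $u(p_k)=a(p_k)-\langle G_{p_k},\sigma\rangle$. Replacing $\sigma$ by $\Pi\sigma$ therefore preserves the fitted values, and strictly lowers the penalty unless $\sigma\in V$. On the finite dimensional space $V$, (8) is a quadratic with positive definite leading part, and so has exactly one minimizer. □

## 4 Smoother construction

The basis and penalty of WBH can now be read off. Suppose that the $p_k$ are distinct, and let $g_k\in\mathcal F$ be zero on $B$ with $\Delta g_k=G_{p_k}$. Up to scaling, $G_{p_k}$ and $g_k$ are the functions that WBH call $\rho_k$ and $g_k$. Both the interpolant and the smoother have the form

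$$f=a+\sum_{k=1}^n\gamma_kg_k,\qquad J_\Omega(f)=\boldsymbol\gamma^{\mathrm T}\mathbf S\boldsymbol\gamma,\qquad S_{ij}=\langle G_{p_i},G_{p_j}\rangle .$$

The $G_{p_k}$ have distinct singularities, so they are linearly independent and $\mathbf S$ is positive definite. By (3), $g_j(p_i)=-S_{ij}$, so with this scaling the model matrix is $-\mathbf S$. Writing $\mathbf a$ for the vector of values $a(p_k)$, minimization of (8) gives the usual kernel equations

$$(\mathbf S+\lambda\mathbf I)\boldsymbol\gamma=\mathbf a-\mathbf z ,$$

and setting $\lambda=0$ gives the interpolant.

### 4.1 Comparison with alternative proofs

The finite difference proof of WBH extends the penalty to a rectangle, derives normal equations on a grid, lets the spacing tend to zero, and transfers the result back to $\Omega$. It explains well why a fourth order equation appears. A line by line version would need convergence of the discrete minimizers and control of the extension across $B$. Neither question arises in section 3.

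The closest argument is WBH's remark 5. It writes a competitor as $f+h$ and states that repeated integration by parts gives $\langle\rho,\Delta h\rangle=0$, which is equivalent to (7). Carrying this out involves four tasks.

1. The singularities of $\rho$ must be identified.
2. A solution of equations (2) that interpolates the data must be shown to exist, which amounts to showing that an $n\times n$ system is solvable.
3. Green's identity must be justified on $\Omega$ with small discs removed, and the integral of $\rho\,\partial_\nu h-h\,\partial_\nu\rho$ over $B$ shown to vanish, where $\partial_\nu$ is the normal derivative. This needs regularity of $B$ and of both functions up to $B$, or a further approximation argument.
4. The same integral must be shown to vanish in the limit on the small circles, which needs control of $\nabla h$ near the data.

Our proof keeps only the first task, as step 2, and remark 2 shows why the singularities have to be examined. The second disappears because $f^*$ is already an interpolant, and projecting its Laplacian leaves its values at the data unchanged. The third and fourth are replaced by the single identity (4), which is the definition of the weak Laplacian applied to one test function. Its right side involves no derivative of $h$, so continuity is enough to pass to the limit.

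A reproducing kernel proof first constructs a Hilbert space on which evaluation is continuous, and then applies a representer theorem. This yields an abstract minimizer. To reach Theorem 1 one must still identify the representers, show that their Laplacians vanish on $B$, and exclude other solutions of equations (2), which is the content of our steps 1 and 2. The general results do not remove this work. For example, Theorem 1.1 of Fasshauer and Ye (2013) assumes a regular domain and a finite dimensional null space, and takes the existence of the Green kernel as a hypothesis. One could also deduce (3) from the Poisson–Jensen formula (Ransford, 1995, section 4.5), but that would bring in harmonic measure and the theory of subharmonic functions.

## 5 Discussion

The proof meets the three requirements of the introduction, and gives the theorem a familiar statistical form: the Laplacian of the soap film interpolant is the least squares regression of the Laplacian of any finite penalty interpolant on the Green's functions at the data points. Existence is the existence of that fit, and minimality is the usual decomposition of a sum of squares.

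The regularity of the boundary enters only through fact (b), the solvability of Laplace's equation with given boundary values. WBH also rely on this fact, which is needed even to define the undistorted film. Once it is available, a rough coastline with many islands is handled by exactly the same argument as a disc.

## References

Axler, S., P. Bourdon and W. Ramey (2001) *Harmonic Function Theory* (2nd edition). New York: Springer.

Conway, J.B. (1978) *Functions of One Complex Variable* (2nd edition). New York: Springer.

de Boor, C. and R.E. Lynch (1966) On splines and their minimum properties. *Journal of Mathematics and Mechanics* 15, 953-969.

Demailly, J.-P. (1987) Mesures de Monge-Ampère et mesures pluriharmoniques. *Mathematische Zeitschrift* 194, 519-564.

Evans, L.C. (1998) *Partial Differential Equations*. Providence: American Mathematical Society.

Fasshauer, G.E. and Q. Ye (2013) Reproducing kernels of Sobolev spaces via a Green kernel approach with differential operators and boundary operators. *Advances in Computational Mathematics* 38, 891-921. Numbering follows arXiv:1109.5755.

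Holladay, J.C. (1957) A smoothest curve approximation. *Mathematical Tables and Other Aids to Computation* 11, 233-243.

Kimeldorf, G. and G. Wahba (1971) Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications* 33, 82-95.

Kounchev, O.I. (1998) Minimizing the Laplacian of a function squared with prescribed values on interior boundaries: theory of polysplines. *Transactions of the American Mathematical Society* 350, 2105-2128.

Novikov, S.I. (2011) Interpolation in a ball with a minimum value of the $L_p$-norm of the Laplace operator. *Trudy Instituta Matematiki i Mekhaniki UrO RAN* 17(3), 258-265.

Poletsky, E.A. (2011) Weak and strong limit values. arXiv:1105.1365.

Ransford, T. (1995) *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

Unser, M. (2026) Splines and operators: Part II, resolution of inverse problems. arXiv:2610.14920.

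Weyl, H. (1940) The method of orthogonal projection in potential theory. *Duke Mathematical Journal* 7, 411-444.

Wood, S.N., M.V. Bravington and S.L. Hedley (2008) Soap film smoothing. *Journal of the Royal Statistical Society, Series B* 70, 931-955. Numbering follows the manuscript of 13 February 2008.
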